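# Strongly monotone completions of the generalized polynomial variational inequality and exotic spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Huang and Xu observed that a pair of polynomial maps is not strongly monotone when one of them lacks linear terms. We ask whether a suitable choice of lower-order terms can always restore strong monotonicity on $\mathbb R^n$. We treat *regular* pairs of leading tensors, for which the leading maps are strictly monotone and their Jacobians form a positive pair away from the origin. Such a pair determines a smooth homotopy $n$-sphere. If this sphere is standard, suitable lower-order terms exist after the substitution $x\mapsto\|x\|^{2k}x$, for every large $k$. If it is exotic, they exist for no $k\ge0$. In that case, whatever the lower-order terms and the closed convex constraint set, the variational inequality fails to have a unique solution depending locally Lipschitz continuously on the constant terms. The exotic case never occurs for $2\le n\le7$. It occurs on nonempty open sets of tensors of large order for $n=8,9,10$ and for infinitely many further $n$.

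**Keywords** Generalized variational inequality · Strongly monotone function · Leading tensor · Regularization · Exotic sphere

## 1 Introduction

Throughout, $n\ge2$ and $K\subseteq\mathbb R^n$ is nonempty, closed and convex. For continuous $f,g:\mathbb R^n\to\mathbb R^n$, Noor's *generalized variational inequality* $GVI(g,f,K)$ [15] asks for a point $x$ with
$$g(x)\in K,\qquad \langle f(x),y-g(x)\rangle\ge0\quad\text{for all }y\in K.$$
For polynomial $f$ and $g$ this is the *generalized polynomial variational inequality* (GPVI). We call $(f,g)$ a *strongly monotone pair* if, for some $c>0$,
$$\langle f(x)-f(y),g(x)-g(y)\rangle\ge c\|x-y\|^2\quad\text{for all }x,y\in\mathbb R^n.\tag{1}$$

Inequality (1), imposed on $g^{-1}(K)$, is the main hypothesis in the unique solvability theorem of Pang and Yao [16]. Wang, Huang and Xu [23, Proposition 1] noticed that it breaks down at the origin when $f$ or $g$ has no linear term. They proved the following substitute.

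**Theorem 1** ([23, Theorem 2]) *Let $f,g$ be polynomial maps with leading terms $\mathcal Ax^{m-1}$ and $\mathcal Bx^{l-1}$, and let $g(0)\in K$. Assume that*

(a) *$\langle f(x)-f(y),g(x)-g(y)\rangle>0$ for distinct $x,y\in g^{-1}(K)$;*

(b) *$\langle\mathcal Ax^{m-1},\mathcal Bx^{l-1}\rangle\neq0$ for $x\ne0$;*

(c) *$\max\{m,l\}$ is even, and a leading tensor of that order is positive definite.*

*Then $GVI(g,f,K)$ has exactly one solution.*

Bai, Huang and Zheng [1] carried the observation over to weakly homogeneous pairs and gave further conditions for unique solvability. For $g(x)=x$, Hieu [6] studied continuity of the solution map. These works proceed without strong monotonicity. When $g(x)=x$, however, the property is easily recovered: Tikhonov regularization adds $\delta x$ to a monotone $f$. This suggests a question about pairs. *Are missing lower-order terms the only obstacle, or can the leading tensors themselves exclude strong monotonicity?*

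We answer it for regular leading tensors (Definition 1), whose only degeneracy is the one at the origin found in [23]. The leading part of $g$ then induces a diffeomorphism of the unit sphere, and gluing two balls along it gives a homotopy sphere.

- Theorem 2 shows that, up to a radial substitution which raises the degrees, this sphere is the complete obstruction. It governs both strong monotonicity on $\mathbb R^n$ and Lipschitz stability of the GPVI on any given $K$.
- Theorem 3 shows that the obstruction first occurs in dimension eight, although exotic spheres already exist in dimension seven. In dimension ten it occurs for tensors satisfying all of (a)–(c).

To our knowledge, this question has not been considered before. The topological ideas are classical. Diffeomorphisms of spheres as obstructions to smoothing go back to Milnor and Munkres [12,14], and Kondo and Tanaka [11] relate them to nonsmooth analysis. Our treatment of dimension seven uses Milnor's computation for $\mathbb RP^7$ [13]; see also [9]. The use of projective spaces and stable homotopy to study involutions of homotopy spheres is in the tradition of Schultz and Stolz [18,20]. One consequence of our eight-dimensional construction disagrees with a statement in the preprint [2], as we explain in Remark 2.

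Section 2 contains the definitions and three lemmas. Section 3 proves the two theorems and gives an example and corollaries. Section 4 concludes.

## 2 Preliminaries

Let $\mathbb R^{[m,n]}$ be the space of real tensors of order $m\ge2$ and dimension $n$. For $\mathcal A\in\mathbb R^{[m,n]}$ and $\mathcal B\in\mathbb R^{[l,n]}$, we put $p=m-1$, $q=l-1$ and
$$A(x):=\mathcal Ax^{p},\qquad B(x):=\mathcal Bx^{q},\qquad\text{where }(\mathcal Ax^{p})_i=\sum a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}.$$
The tensor $\mathcal A$ is *positive definite* if $\langle A(x),x\rangle>0$ for $x\neq0$. We write $f'(x)$ for the Jacobian, $\mathbb D$ for the closed unit ball and $\mathbb S$ for its boundary. Smooth means $C^\infty$.

**Definition 1** The pair $(A,B)$ is *regular* if $B$ is injective and
$$\langle A'(x)v,B'(x)v\rangle>0\quad\text{for all }x\ne0,\ v\ne0.\tag{2}$$
A *completion* of $(A,B)$ is a polynomial pair $(f,g)$ with $\deg(f-A)<p$ and $\deg(g-B)<q$. A pair $(f,g)$ is *stable on $K$* if $GVI(g+b,f+a,K)$ has exactly one solution for all $a,b\in\mathbb R^n$, and this solution is locally Lipschitz in $(a,b)$.

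By homogeneity and compactness, (2) gives a constant $\kappa>0$ with
$$\langle A'(x)v,B'(x)v\rangle\ge\kappa\|x\|^{p+q-2}\|v\|^2\qquad(x\neq0).\tag{3}$$

**Lemma 1** *Let $(A,B)$ be regular, and put $\varphi_B(\theta):=B(\theta)/\|B(\theta)\|$ for $\theta\in\mathbb S$.*

(i) *$\varphi_B$ is an odd diffeomorphism of $\mathbb S$. The map $B$ is a homeomorphism of $\mathbb R^n$ and a diffeomorphism of $\mathbb R^n\setminus\{0\}$.*

(ii) *$\langle A(x)-A(y),B(x)-B(y)\rangle>0$ for $x\ne y$. In particular, $(A,B)$ satisfies* (a) *and* (b).

(iii) *Regular pairs form an open subset of $\mathbb R^{[m,n]}\times\mathbb R^{[l,n]}$, on which the isotopy class of $\varphi_B$ is locally constant.*

*Proof* (i) By (2), $B'(\theta)$ is invertible. If $v\perp\theta$ and $\varphi_B'(\theta)v=0$, then $B'(\theta)v$ is a multiple of $B(\theta)=B'(\theta)\theta/q$, so $v=0$. The map $\varphi_B$ is injective because $B$ is injective and maps rays onto rays. Hence $\varphi_B$ is a diffeomorphism. The claims about $B$ follow from
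$$B(r\theta)=r^q\|B(\theta)\|\varphi_B(\theta).\tag{4}$$
Injectivity forces $q$ to be odd, so $\varphi_B(-\theta)=-\varphi_B(\theta)$.

(ii) The map $T:=A\circ B^{-1}$ is continuous, and (2) gives $\langle T'(u)w,w\rangle>0$ for $u,w\ne0$. Thus $t\mapsto\langle T(u+tw),w\rangle$ has positive derivative at all but at most one point, and is strictly increasing.

(iii) Condition (2) need only be checked on the compact set $\mathbb S\times\mathbb S$, so it is open. A smooth self-map of $\mathbb S$ that is $C^1$-close to a diffeomorphism is a diffeomorphism isotopic to it. Injectivity then follows from (4). □

For an integer $k\ge0$, define
$$A_k(x):=A(\|x\|^{2k}x)=\|x\|^{2kp}A(x),\qquad B_k(x):=B(\|x\|^{2k}x)=\|x\|^{2kq}B(x).$$
If $(A,B)$ is regular, so is $(A_k,B_k)$, and $\varphi_{B_k}=\varphi_B$.

For a diffeomorphism $\varphi$ of $\mathbb S$, let $\Sigma_\varphi:=\mathbb D\cup_\varphi\mathbb D$. We use the following standard facts; see [7, Chapter 8], [12, §9] and [3,10,19].

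- **(T1)** $\Sigma_\varphi$ depends only on the isotopy class of $\varphi$. It is diffeomorphic to $S^n$ if and only if $\varphi$ extends to a diffeomorphism of $\mathbb D$.
- **(T2)** For $n\le6$, every $\varphi$ extends.
- **(T3)** For $n\ge7$, the map $\varphi\mapsto\Sigma_\varphi$ is a homomorphism from the orientation-preserving diffeomorphisms onto the group $\Theta_n$ of homotopy $n$-spheres. Every class is represented by a diffeomorphism supported in any prescribed spherical cap.

**Definition 2** A regular pair $(A,B)$ is *standard* if $\Sigma_{\varphi_B}$ is diffeomorphic to $S^n$, and *exotic* otherwise.

**Lemma 2** (i) *A strongly monotone $C^1$ pair satisfies*
$$\langle f'(x)v,g'(x)v\rangle\ge c\|v\|^2\quad\text{for all }x,v.\tag{5}$$
*Conversely, if $f,g$ are $C^1$ and $g$ is proper, then* (5) *implies* (1).

(ii) *A strongly monotone completion of a regular pair is stable on every $K$.*

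*Proof* (i) To get (5), put $y=x+tv$ in (1), divide by $t^2$ and let $t\to0$. Conversely, (5) makes $g$ a proper local diffeomorphism, hence a diffeomorphism by Hadamard's theorem. With $z(t):=g^{-1}((1-t)g(y)+tg(x))$, we have
$$\langle f(x)-f(y),g(x)-g(y)\rangle=\int_0^1\langle f'(z)\dot z,g'(z)\dot z\rangle\,dt\ge c\int_0^1\|\dot z\|^2dt\ge c\|x-y\|^2.$$

(ii) The map $g$ is proper because $B$ vanishes only at $0$, so it is a diffeomorphism. Fix $y_0\in K$ and a bounded set of data $(a,b)$. Since $\langle A,B\rangle$ is a positive form of degree $p+q$, there is an $R$ such that, for these data,
$$\langle f(x)+a,\ g(x)+b-y_0\rangle>0\quad\text{whenever }\|x\|\ge R.$$
In the variable $u=g(x)+b$ we have an ordinary variational inequality for the continuous map $W(u)=f(g^{-1}(u-b))+a$. The set $\{u\in K:\langle W(u),u-y_0\rangle<0\}$ is bounded, which guarantees a solution [5, Proposition 2.2.3]. Every solution has $\|x\|<R$.

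Let $x,\bar x$ be solutions for $(a,b),(\bar a,\bar b)$, and put $d=\|a-\bar a\|+\|b-\bar b\|$. Adding the two variational inequalities gives
$$\langle f(x)-f(\bar x)+a-\bar a,\ g(x)-g(\bar x)+b-\bar b\rangle\le0.$$
Hence $c\|x-\bar x\|^2\le Cd\|x-\bar x\|+d^2$, where $C$ is a Lipschitz constant of $f$ and $g$ on the ball of radius $R$. This gives uniqueness and the Lipschitz estimate. □

The next lemma is the source of all our negative results.

**Lemma 3** *Let $(A,B)$ be exotic. Let $P$ be an orthogonal projection, $Q=I-P$ and $H=PA+QB$. There is $\delta>0$ such that every $C^1$ map $h:\mathbb R^n\to\mathbb R^n$ with*
$$\max_{\theta\in\mathbb S}\big(\|h(\theta)-H(\theta)\|+\|h'(\theta)-H'(\theta)\|\big)<\delta\tag{6}$$
*has a singular Jacobian at some point of $\mathbb D$.*

*Proof* For $s\in[0,1]$, put $H_s=P((1-s)A+sB)+QB$. If $\langle\alpha,\beta\rangle>0$, then
$$P((1-s)\alpha+s\beta)+Q\beta\neq0.$$
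Indeed, equality would give $Q\beta=0$ and then $(1-s)\langle\alpha,\beta\rangle+s\|\beta\|^2=0$. Apply this to differences, using Lemma 1(ii), and to derivatives, using (2). It shows that each $H_s|_{\mathbb S}$ is an embedding. So $H|_{\mathbb S}$ is isotopic to $B|_{\mathbb S}$, and then radially to $\varphi_B$.

Choose $\delta$ so that every map satisfying (6) restricts to an embedding of $\mathbb S$. Suppose that such an $h$ has nonsingular Jacobian throughout $\mathbb D$. By $C^1$ approximation, we may take $h$ smooth. The linear homotopy from $h|_{\mathbb S}$ to $H|_{\mathbb S}$ is an isotopy. The isotopy extension theorem [7, Chapter 8] therefore gives a diffeomorphism $E$ of $\mathbb R^n$ such that $\hat h:=E\circ h$ equals $\varphi_B$ on $\mathbb S$.

The Jacobian determinant of $\hat h$ has constant sign on $\mathbb D$. So for $y\notin\mathbb S$, the number of preimages of $y$ in $\mathbb D$ is $|\deg(\hat h,\operatorname{int}\mathbb D,y)|$. This is $1$ if $\|y\|<1$ and $0$ if $\|y\|>1$. Since $\hat h$ is open on $\operatorname{int}\mathbb D$, no interior point is mapped into $\mathbb S$. Thus $\hat h$ is a diffeomorphism of $\mathbb D$ extending $\varphi_B$, contrary to (T1). □

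## 3 Main results

We first characterize the leading tensors for which strong monotonicity can be restored.

**Theorem 2** *For a regular pair $(A,B)$, the following are equivalent.*

(i) *$(A,B)$ is standard.*

(ii) *Some smooth strongly monotone pair agrees with $(A,B)$ outside a compact set.*

(iii) *For all sufficiently large $k$, $(A_k,B_k)$ has a strongly monotone completion.*

(iv) *For some $k\ge0$, $(A_k,B_k)$ has a strongly monotone completion.*

(v) *For some $k\ge0$ and some $K$, $(A_k,B_k)$ has a completion that is stable on $K$.*

*Proof* (i)⇒(ii). Write $\varphi=\varphi_B$. By (T1) and uniqueness of collars, there is a diffeomorphism $\Psi$ of $\mathbb R^n$ with $\Psi(r\theta)=r\varphi(\theta)$ for $r\ge1$. Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put
$$\beta(\theta)=\|B(\varphi^{-1}(\theta))\|,\qquad \lambda(r,\theta)=(1-\chi(r))\,r\min\beta+\chi(r)\beta(\theta)r^q.$$
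Then $\partial_r\lambda>0$, so $\Lambda(r\theta):=\lambda(r,\theta)\theta$ is a diffeomorphism of $\mathbb R^n$, linear near $0$. By (4), the diffeomorphism $G:=\Lambda\circ\Psi$ equals $B$ for $\|x\|\ge2$.

Next we smooth $T=A\circ B^{-1}$. Away from $0$, its Jacobian has positive definite symmetric part and is homogeneous of degree $p/q-1>-1$. It is therefore locally integrable, and it is the distributional derivative of the continuous map $T$. So the Jacobian of a mollification $T_\delta$ has positive definite symmetric part everywhere.

As $\delta\to0$, we have $T_\delta\to T$ in $C^1$ on $\{1\le\|u\|\le2\}$. Hence, for small $\delta$, the smooth map
$$\widetilde T(u):=T(u)+(1-\chi(\|u\|))(T_\delta(u)-T(u))$$
satisfies $\langle\widetilde T'(u)w,w\rangle>0$ for all $u$ and all $w\ne0$.

Put $F:=\widetilde T\circ G$. Then $(F,G)=(A,B)$ outside a compact set, and $\langle F'(x)v,G'(x)v\rangle>0$ for all $x$ and all $v\ne0$. Compactness and (3) give (5), and Lemma 2(i) applies.

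(ii)⇒(iii). Let $(F,G)$ be the smooth pair. Replacing it by $(t^{-p}F(tx),t^{-q}G(tx))$ with $t$ large, we may assume that it equals $(A,B)$ for $\|x\|\ge1/2$. Let $\delta\in(0,1)$ be small, depending only on $A,B,F,G$. By the Weierstrass theorem in $C^1$, there are polynomial maps $U,V$ with
$$\|U'-(F-A)'\|\le\delta,\qquad\|V'-(G-B)'\|\le\delta\qquad\text{on }\{\|x\|\le2\}.$$
Define
$$\Phi_k(x)=(1+\|x\|^{2k})x,\qquad f_k=A\circ\Phi_k+U,\qquad g_k=B\circ\Phi_k+V.$$
For large $k$, this is a completion of $(A_k,B_k)$, and $g_k$ is proper. It remains to check (5).

*Case 1: $\|x\|\le1/2$.* On this ball $\Phi_k\to\mathrm{id}$ in $C^1$. For large $k$, the matrices $f_k',g_k'$ are thus within $2\delta$ of $F',G'$. Since $(F,G)$ satisfies (5), so does $(f_k,g_k)$ on this ball, with half the constant, provided $\delta$ is small.

*Case 2: $\|x\|\ge1/2$.* Put $y=\Phi_k(x)$ and $w=\Phi_k'(x)v$. Then $\|y\|\ge1/2$. Since
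$$\Phi_k'(x)=(1+\|x\|^{2k})I+2k\|x\|^{2k-2}xx^\top,$$
we also have $\|w\|\ge(1+\|x\|^{2k})\|v\|$.

For large $k$, both $\|U'(x)\|$ and $\|V'(x)\|$ are at most $\delta(1+\|x\|^{2k})$ throughout this region. For $\|x\|\le2$ this follows from the choice of $U,V$, and for $\|x\|\ge2$ from their polynomial growth. Consequently
$$\|f_k'(x)v-A'(y)w\|\le\delta\|w\|,\qquad\|g_k'(x)v-B'(y)w\|\le\delta\|w\|.$$
By (3), with $C$ depending only on $A$ and $B$,
$$\langle f_k'(x)v,g_k'(x)v\rangle\ge\Big(\kappa\|y\|^{p+q-2}-C\delta\big(\|y\|^{p-1}+\|y\|^{q-1}\big)-\delta^2\Big)\|w\|^2.$$
Because $\|y\|\ge1/2$ and $p,q\ge1$, the right side is at least $\frac\kappa2\|y\|^{p+q-2}\|w\|^2\ge\kappa2^{1-p-q}\|v\|^2$ when $\delta$ is small. This proves (5).

(iii)⇒(iv) is trivial, and (iv)⇒(v) follows from Lemma 2(ii).

(v)⇒(i). Since $\varphi_{B_k}=\varphi_B$, we may assume $k=0$. Suppose that $(A,B)$ is exotic and that a completion $(f,g)$ is stable on $K$. Let $P$ be the orthogonal projection onto $\operatorname{span}(K-K)$, and put $Q=I-P$ and $h=Pf+Qg$. As $t\to\infty$, the maps
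$$x\mapsto(t^{-p}P+t^{-q}Q)\,h(tx)$$
converge to $PA+QB$ in $C^1$ on compact sets. By Lemma 3, $h'(x_0)$ is singular at some point $x_0$.

Take $y_0$ in the relative interior of $K$, and put
$$a(x)=-Pf(x),\qquad b(x)=y_0-Pg(x_0)-Qg(x).$$
For $x$ near $x_0$, the point $g(x)+b(x)=y_0+P(g(x)-g(x_0))$ lies in $K$. Also, $f(x)+a(x)=Qf(x)$ is orthogonal to $K-K$. Thus $x$ is the solution for the data $(a(x),b(x))$.

These data lie at distance $\|h(x)-h(x_0)\|$ from $(a(x_0),b(x_0))$. Stability therefore gives $\|x-x_0\|\le C\|h(x)-h(x_0)\|$ near $x_0$. This is impossible along a kernel vector of $h'(x_0)$. □

**Remark 1** The obstruction depends on differentiability: statement (ii) always holds with "smooth" replaced by "locally Lipschitz". Take $G(r\theta)=rB(\theta)$ for $r\le1$, $G=B$ elsewhere, and $F=\widetilde T\circ G$. The local Lipschitz constant of $G^{-1}$ at $u$ is $O((1+\|u\|)^{1/q-1})$, while $\langle\widetilde T'(u)w,w\rangle\ge c(1+\|u\|)^{p/q-1}\|w\|^2$. Since $p/q-1\ge2/q-2$, integration along segments as in Lemma 2(i) gives (1).

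We now ask in which dimensions exotic pairs exist. The existence of exotic spheres is not enough, because $\varphi_B$ must be odd.

**Theorem 3** (i) *If $2\le n\le7$, every regular pair is standard.*

(ii) *If $n=8$ or $n=9$, then for every sufficiently large even $m$, the exotic pairs form a nonempty open subset of $\mathbb R^{[m,n]}\times\mathbb R^{[m,n]}$.*

(iii) *The conclusion of* (ii) *also holds if $n$ is even and $\Theta_n$ has an element of order greater than two. In this case there is a nonempty open set of exotic pairs with both tensors positive definite. This applies to $n=2s(s-1)-2$ for every odd prime $s$, and in particular to $n=10$.*

*Proof* (i) By (T2), only $n=7$ needs an argument. Let $\varphi$ be an odd diffeomorphism of $S^6$. Composing with a reflection, we may assume that it preserves orientation. Write $\mathbb RP^7=N\cup\mathbb D$, where
$$N=(S^6\times[-1,1])/\big((\theta,t)\sim(-\theta,-t)\big).$$
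Since $\varphi$ is odd, $\varphi\times\mathrm{id}$ induces a diffeomorphism of $N$ that restricts to $\varphi$ on $\partial N$. For a suitable orientation of $\Sigma_\varphi$, it follows that
$$\mathbb RP^7\,\#\,\Sigma_\varphi\cong N\cup_\varphi\mathbb D\cong\mathbb RP^7.\tag{7}$$

The Eells–Kuiper invariant $\mu\in\mathbb Q/\mathbb Z$ of spin rational homology 7-spheres is additive under connected sum and changes sign with orientation. It maps $\Theta_7$ isomorphically onto $\frac1{28}\mathbb Z/\mathbb Z$ [4]. On the two spin structures of $\mathbb RP^7$ it takes the values $\pm\frac1{32}$ [13]. By (7), $\frac1{32}+\mu(\Sigma_\varphi)=\pm\frac1{32}$. Since $\frac1{16}\notin\frac1{28}\mathbb Z$, we get $\mu(\Sigma_\varphi)=0$, so $\Sigma_\varphi$ is standard.

*Reduction of* (ii) *and* (iii). It suffices to find an odd diffeomorphism $\varphi$ with $\Sigma_\varphi$ exotic, satisfying in case (iii) also $\langle\varphi(\theta),\theta\rangle>0$ on $\mathbb S$.

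To see this, approximate $\varphi$ in $C^1(\mathbb S)$ by a polynomial map and take its odd part, which still approximates $\varphi$. For any large odd $q$, multiply the homogeneous part of degree $j$ by $\|x\|^{q-j}$. This gives a form $B$ of degree $q$ with the same restriction to $\mathbb S$.

If the approximation is close enough, $\varphi_B$ is a diffeomorphism isotopic to $\varphi$. By (4), $B$ is injective with nonsingular Jacobian away from $0$. So $(B,B)$ is regular and exotic. If $\langle\varphi(\theta),\theta\rangle>0$, a close approximation is also positive definite. Openness follows from Lemma 1(iii).

(iii) Choose $\Sigma\in\Theta_n$ with $2\Sigma\ne0$. By (T3), it is represented by a diffeomorphism $\tau$ supported in a cap of angular radius $\pi/8$. The map $\bar\tau(\theta)=-\tau(-\theta)$ is supported in the opposite cap. Hence $\varphi=\tau\circ\bar\tau$ is odd and moves each point by an angle of at most $\pi/4$. As $n$ is even, $-I\in SO(n)$, so $\bar\tau$ is isotopic to $\tau$. Thus $\Sigma_\varphi=2\Sigma\ne0$.

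For $n=2s(s-1)-2$, the cokernel of the $J$-homomorphism in the stable stem $\pi_n^{st}$ contains the element $\beta_1$ of order $s$ [17, Chapter 1]. The image of $\Theta_n$ in this cokernel has index at most two [10], which gives the last assertion.

(ii) Let $M=\mathbb RP^{n-1}$, and let $\pi:S^{n-1}\to M$ be the double covering. Its mapping cone is $\mathbb RP^n$, whose mod 2 cohomology generator we call $z$. We use the following facts about stable stems, in Toda's notation [21,17]:

- $2\nu^2=0$ and $2\epsilon=0$;
- $\langle\nu^2,2,\eta\rangle=\{\epsilon,\epsilon+\eta\sigma\}$;
- $\operatorname{im}J=\{0,\eta\sigma\}$ in degree 8, and $\epsilon\notin\operatorname{im}J$;
- $\epsilon\eta\notin\operatorname{im}J$ in degree 9.

*Step 1. There is a stable map $\xi:S^1\wedge M\to S^0$ with $\xi\circ(1\wedge\pi)\notin\operatorname{im}J$.*

For $j\ge3$, let $Y^j=S^j\cup_2e^{j+1}$. The group $\pi_{j+1}(Y^j)=\mathbb Z/2$ is generated by $\eta$ on the bottom cell and is detected by $Sq^2$.

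Let $n=9$. Then $M/\mathbb RP^6=Y^7$. Since $Sq^2z^7=z^9$, the composite $S^8\to M\to Y^7$ is $\eta$ on the bottom cell. Extend $\epsilon$ over $S^1\wedge Y^7$, and let $\xi$ be the pullback of this extension. Then $\xi\circ(1\wedge\pi)=\epsilon\eta$.

Let $n=8$. Then $M/\mathbb RP^4=Y^5\cup e^7$. Since $Sq^2z^5=0$, this space is homotopy equivalent to $Y^5\vee S^7$. Projecting gives a map $r:M\to Y^5$. Let $\gamma:Y^5\to S^6$ collapse the bottom cell.

The map $\gamma r$ induces a map from $\mathbb RP^8$ to the mapping cone of $\gamma r\pi$, which is an isomorphism on mod 2 cohomology in degrees 6 and 8. Since $Sq^2z^6=z^8$, we get $\gamma r\pi=\eta$. So $r\pi$ is a coextension of $\eta$. Extend $\nu^2$ over $S^1\wedge Y^5$, and let $\xi$ be the pullback by $1\wedge r$. By the definition of the Toda bracket, $\xi\circ(1\wedge\pi)\in\langle\nu^2,2,\eta\rangle$, and this set misses $\operatorname{im}J$.

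*Step 2. Construction of $\varphi$.* We use smooth surgery theory [22], with its usual spaces $\mathrm{SG}$ and $\mathrm{G/O}$. Put $X=M\times[0,1]$. Regard $\xi$ as a based map into $\mathrm{SG}\simeq\Omega^\infty_0S^\infty$. The composite
$$X/\partial X\to S^1\wedge M\xrightarrow{\ \xi\ }\mathrm{SG}\to\mathrm{G/O}$$
is a normal invariant of $X$ relative to its boundary.

Its surgery obstruction vanishes. For $n=9$ it lies in $L_9(\mathbb Z/2,-)=0$, and for $n=8$ in $L_8(\mathbb Z/2,+)\cong\mathbb Z^2$ [22, Theorem 13A.1]. In the second case, the obstruction is additive under stacking copies of $X$, and $\xi$ belongs to the finite group $[S^1\wedge M,\mathrm{SG}]$. So the obstruction is torsion, hence zero.

Thus some homotopy equivalence $Z\to X$, restricting to a diffeomorphism of boundaries, has this normal invariant. The manifold $Z$ is an $h$-cobordism and $\mathrm{Wh}(\mathbb Z/2)=0$. By the $s$-cobordism theorem, $Z\cong M\times[0,1]$, with boundary identifications given by the identity and by a diffeomorphism of $M$. A lift $\varphi$ of the latter to $S^{n-1}$ commutes with the deck transformation, so it is odd.

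Pass to double covers and attach a ball at each end. This gives a homotopy equivalence $\Sigma_\varphi\to S^n$ whose normal invariant is, up to sign, the image of $\xi\circ(1\wedge\pi)$ in $\pi_n(\mathrm{G/O})$. The kernel of $\pi_n(\mathrm{SG})\to\pi_n(\mathrm{G/O})$ is $\operatorname{im}J$, so this invariant is nonzero by Step 1. Every self-equivalence of $S^n$ is homotopic to a diffeomorphism and so has zero normal invariant. Hence $\Sigma_\varphi$ is exotic. □

**Remark 2** For $n=8$, the argument for (7) now gives $\mathbb RP^8\#\Sigma\cong\mathbb RP^8$ for the exotic 8-sphere $\Sigma$. Theorem C(iv) of the preprint [2] asserts the opposite. We therefore record a second derivation, which uses no Toda bracket.

By the Kahn–Priddy theorem [8], every 2-primary element of a positive stable stem is represented by the double cover of a framed manifold. Choose such a manifold $N^8\to\mathbb RP^\infty$ for $\epsilon$. Since $H_8(\mathbb RP^\infty;\mathbb Z)=0$, we may assume after a framed bordism that it maps into $\mathbb RP^7$.

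As $\mathbb RP^7$ is parallelizable, $X\sqcup N^8\to X$ is a degree one normal map. Its obstruction is determined by the signatures of $N^8$ and of its double cover, and both are zero. After passing to double covers and attaching two balls, the normal invariant is the class of $\epsilon$. The last two paragraphs of Step 2 then apply.

Nothing else in Theorems 2 and 3 depends on the case $n=8$. The cases $n=9,10$ are consistent with [2, Theorem C(ii),(v)].

Even for a standard pair satisfying (a)–(c), the usual Tikhonov term can fail.

**Example 1** Let $n=2$, and put
$$\rho(x)=x_1^2+100x_2^2,\qquad L=\begin{pmatrix}1&-1\\1&1\end{pmatrix},\qquad A(x)=B(x)=\rho(x)Lx.$$

(i) The map $B$ is injective, $\det B'=6\rho^2$, and $\langle B(x),x\rangle=\rho(x)\|x\|^2$. So the pair is regular and satisfies (a)–(c).

(ii) At $(10,-1)^\top$, the matrix $B'$ has trace $-1180$ and determinant $240000$, so both eigenvalues are real and negative. By homogeneity, $B(x)+\delta x$ has a critical point for every $\delta>0$. It therefore belongs to no strongly monotone $C^1$ pair.

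(iii) The completion $f=g=(1+\rho)Lx$ is strongly monotone by Lemma 2(i), because
$$g'(x)^{-1}=\frac1{1+\rho}\Big(I-\frac{x\nabla\rho^\top}{1+3\rho}\Big)L^{-1}$$
is bounded.

In this example a different linear term solves the problem. In dimension ten, no choice of lower-order terms need do so.

**Corollary 1** *Let $n=10$ and let $m=l$ be even and sufficiently large. There is a nonempty open set of tensor pairs such that*

(i) *$(A,B)$ satisfies* (a)–(c) *of Theorem 1 for every $K$;*

(ii) *no completion of $(A,B)$ is strongly monotone on $\mathbb R^n$;*

(iii) *no completion of $(A,B)$ is stable on any $K$. In particular this applies to the generalized polynomial complementarity problem, where $K=\mathbb R^n_+$.*

*The same holds for $n=8,9$ with condition* (c) *omitted.*

*Proof* Combine Lemma 1(ii), Theorem 3 and Theorem 2 with $k=0$. □

Regularizing terms of higher degree, or nonpolynomial ones, do not help either.

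**Corollary 2** *Let $(A,B)$ be exotic. Let $(f_j,g_j)$ be $C^1$ pairs with $g_j\to B$ and $g_j'\to B'$ uniformly on $\mathbb S$. Then only finitely many of these pairs are strongly monotone on $\mathbb R^n$.*

*Proof* By Lemma 3 with $P=0$, the map $g_j$ has a critical point for all large $j$. This contradicts (5). □

## 4 Conclusions

For regular leading tensors, the loss of strong monotonicity observed in [23] can be repaired by lower-order terms, after a radial substitution, exactly when an associated homotopy sphere is standard. This is always so for $2\le n\le7$, and it fails on an open set of tensors for $n=8$. The phenomenon belongs to the generalized problem, since $g(x)=x$ gives $\varphi_B=\mathrm{id}$. It is not monotone in the dimension: because $\Theta_{12}=0$ [10], every regular pair in $\mathbb R^{12}$ is standard.

We have not determined whether $k=0$ always suffices for standard pairs, or whether exotic pairs satisfying (c) exist for $n=8,9$. Our exotic tensors are obtained by approximation, and we have no explicit bound on their order.
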